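# Margin-regularized 1-NN learns smooth boundaries at the minimax rate up to dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontorovich and Weiss proved that the 1-nearest neighbor classifier becomes Bayes consistent once a minimum vertex cover of the close, oppositely labeled pairs is deleted from the sample. We ask whether this rule can converge faster than $k$-NN. We consider uniform inputs in dimension $d\ge2$, a Bayes boundary of bounded curvature, and a label bias comparable to the distance from that boundary. With the best margin, the worst-case excess risk of the rule is $n^{-\min\{4/(d+5),\,2/d\}+o(1)}$, and validation attains this rate. This is polynomially faster than optimally tuned $k$-NN for every $d\ge2$. The exponent is minimax exactly when $d\le5$.

## 1 Introduction

Label noise keeps the nearest neighbor (NN) rule from reaching the Bayes risk. The usual remedy is to let $k$ neighbors vote. Kontorovich and Weiss (2015) analyzed another one, due to Gottlieb, Kontorovich and Krauthgamer (2014): delete as few points as possible so that the two classes are $\gamma$ apart, and use a single neighbor among the survivors. They proved that this is Bayes consistent. In their simulation, the version with a cross-validated margin also outperformed cross-validated $k$-NN.

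Their analysis uses the margin to bound a Lipschitz constant, which gives no reason to expect a better rate than voting. But the margin has a second effect. Clearing a gap of width $\gamma$ around a surface costs about $n\gamma/2$ extra deletions per unit area, so the decision boundary is under tension. Such a surface might pool information over distances much larger than $\gamma$. Does the rule therefore exploit smoothness of the Bayes boundary, although it never fits a smooth surface?

**Main results.** It does. Let $\mathcal P$ be the class of distributions with uniform inputs on the $d$-dimensional torus, a Bayes boundary of bounded curvature, and $|\mathbb E[Y\mid X=x]|$ comparable to the distance from $x$ to that boundary. The regression function need not be continuous. Up to factors $n^{o(1)}$, we obtain these worst-case excess risks over $\mathcal P$.

| method | excess risk |
|---|---|
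| $k$-NN, any $k=o(n)$ | at least $n^{-2/(d+2)}$ |
| any learner | at least $n^{-4/(d+5)}$ |
| regularized 1-NN, best margin, $2\le d\le5$ | $n^{-4/(d+5)}$ |
| regularized 1-NN, best margin, $d\ge5$ | $n^{-2/d}$ |

The upper bound, Theorem 2, is uniform in space: every misclassified point lies within $\gamma\operatorname{polylog}n$ of the Bayes boundary. The lower bounds are in Theorem 7.

A heuristic explains the number five. Tension opposes a bump of height $\gamma$ and width $\rho$ as a label bias of $\gamma^2/\rho^2$ would. The bump holds $n\gamma\rho^{d-1}$ points, so this bias dominates the noise when
$$n\gamma^5\rho^{d-5}\gg1. \tag{1}$$
We need (1) for all $\gamma\le\rho\le\sqrt\gamma$; beyond that width the true bias takes over. The widest bumps are the worst when $d<5$, and the narrowest when $d>5$.

The results are asymptotic, with large powers of $\log n$. The proof uses uniformity of the inputs, and we leave general densities open. The comparison with $k$-NN concerns the worst case over $\mathcal P$; for smoother regression functions $k$-NN does better than the table indicates.

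**Related work.** Consistent 1-NN rules now exist in all separable metric spaces (Hanneke et al., 2021). Rates for such prototype rules (Györfi and Weiss, 2021) and for $k$-NN (Chaudhuri and Dasgupta, 2014) rest on smoothness of the regression function. For a Lipschitz regression function at our noise level, the benchmark is $n^{-2/(d+2)}$ (Audibert and Tsybakov, 2007). The exponent $4/(d+5)$ comes from the theory of smooth boundaries (Mammen and Tsybakov, 1999; Tsybakov, 2004), whose estimators search over explicit families of surfaces.

The vertex cover step reappeared as adversarial pruning (Yang et al., 2020). Bungert, García Trillos and Murray (2023) identified adversarial risk as ordinary risk plus a nonlocal perimeter, which is the tension described above. Morris and Murray (2024) and Morris, Murray and Stinson (2026) study Hausdorff convergence of the population minimizers. Our problem concerns a finite noisy sample, where the perimeter is itself random.

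Dembin, Elboim and Peled (2025) confirmed the physicists' prediction that four is the critical dimension for surfaces in a Brownian environment. This matches our $d-1=4$. They treat lattice height functions with quadratic energy, through an exact identity that vertex covers lack.

We use random barriers instead. Touching a surface with nearly harmonic graphs is standard in regularity theory (Savin, 2007), and obstacle problems are standard in stochastic homogenization (Caffarelli, Souganidis and Wang, 2005). Our inequality (4) is a relative of the bicriterion concentration inequality of Alon et al. (2025).

## 2 Preliminaries

**Learning model.** The sample $S$ consists of $n$ iid pairs $(X_i,Y_i)$, with $X_i$ uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, and $Y_i\in\{-1,1\}$. Distances are Euclidean. Put $f(x)=\mathbb E[Y\mid X=x]$ and $h^*=\operatorname{sign}f$. The excess risk of a classifier $h$ is
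$$\mathcal E(h)=\mathbb P(h(X)\ne Y)-\mathbb P(h^*(X)\ne Y)=\int_{h\ne h^*}|f|.$$

**The class $\mathcal P$.** Fix $0<r\le1/200$ and $\Lambda\ge5$. A distribution belongs to $\mathcal P$ if $G=\{f>0\}$ is open with nonempty boundary and, with $t(x)=\operatorname{dist}(x,\partial G)$:

* **(P1)** each point of $\partial G$ is touched by an open ball of radius $5r$ inside $G$ and by one outside $G$;
* **(P2)** $t/\Lambda\le|f|\le\Lambda t$.

Condition (P1) gives the standard tube estimate $\operatorname{vol}\{t\le u\}\le Cu$. Together with (P2), this yields
$$\operatorname{vol}\{h\ne h^*\}\le C\sqrt{\mathcal E(h)}. \tag{2}$$

**Conflicts and stable sets.** Two points *conflict* if they have opposite labels and are at distance less than $\gamma$. For a set $W$ of points with a common label, $\Gamma(W)$ is the set of points that conflict with some member of $W$. We call $W$ *stable in a region $U$* if
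$$|W'|\ge|\Gamma(W)\setminus\Gamma(W\setminus W')|\qquad\text{for all nonempty }W'\subset W\cap U,$$
and *strictly stable* if these inequalities are strict. Both properties persist when points with the label of $W$ are added to the configuration, or points with the other label are removed.

**Geometry.** We write $E^u$ for the open $u$-neighborhood of $E$. A set $W$ *fills* 90% of $Q$ if $\operatorname{vol}(W^{\gamma/2}\cap Q)\ge0.9\operatorname{vol}Q$, and likewise for other percentages. A *frame* is an origin with orthonormal coordinates $x=(x',x_d)$, and $x_d$ is called the height. In a frame,
$$\mathrm{Box}(\rho,H)=\{|x'|\le\rho,\ |x_d|\le H\}.$$
Constructions in frames take place in small balls, which we identify with Euclidean balls.

**Conventions.** Throughout, $n$ is large and $L=\log n$. Constants $c,C>0$ may depend on $d,r,\Lambda$ and the parameter $\varepsilon$ below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-m})$ for every $m$, uniformly in the remaining parameters.

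## 3 Learning Algorithm: Regularized 1-NN

**Inner routine: a fixed margin.** This is Algorithm 1 of Kontorovich and Weiss (2015).

1. Form the bipartite graph of conflicts in $S$.
2. Delete a minimum vertex cover, leaving $\tilde S=\tilde S_+\cup\tilde S_-$.
3. Return the 1-NN classifier $h_\gamma$ induced by $\tilde S$.

**Outer loop: choosing the margin.** Run the inner routine on half of the sample for $\gamma=2^{-j}$, $1\le j\le\log_2n$. Return the candidate $\hat h$ with the fewest errors on the other half. This takes $O(\log n)$ bipartite matchings.

**Lemma 1.**
*(a) The sets $\tilde S_+$ and $\tilde S_-$ are stable everywhere.*

*(b) Let $W$ be stable in $U$, and let $V$ have the other label and be strictly stable in $U$. Suppose every conflict between $W$ and $V$ with one end in $U$ has both ends in $U$. Then there is no such conflict.*

*Proof.* (a) Exchanging $W'$ for $\Gamma(W)\setminus\Gamma(W\setminus W')$ keeps the sub-sample free of conflicts, and $\tilde S$ is a largest such sub-sample.

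(b) Let $W'\subset W$ and $V'\subset V$ be the ends of these conflicts. Each point of $V'$ conflicts with $W'$ and not with $W\setminus W'$, so $|W'|\ge|V'|$. If the sets are nonempty, the symmetric argument gives $|V'|>|W'|$, a contradiction. ∎

## 4 Rate proof

Put $D=\max\{d,(d+5)/2\}$.

**Theorem 2.** *For every $\varepsilon>0$ there is an $a<\infty$ with the following property. Suppose the distribution is in $\mathcal P$ and*
$$n\gamma^D\ge n^\varepsilon,\qquad\gamma\le n^{-\varepsilon}. \tag{3}$$
*Then w.o.p., for every minimum vertex cover, $h_\gamma=h^*$ on $\{t\ge\gamma L^a\}$. In particular, $\mathcal E(h_\gamma)\le C\gamma^2L^{2a}$.*

**Corollary 3.** $\ \sup_{\mathcal P}\mathbb E\,\mathcal E(\hat h)\le n^{-2/D+o(1)}$.

By symmetry it suffices to work in $G$. We exclude negative survivors from (I) the deep part of $G$, and then from (II) the part near $\partial G$. Each time we construct a strictly stable positive set, a *barrier*, that would conflict with them. We assume (3) throughout this section and in the Appendix, where Lemmas 4–6 are proved.

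### 4.1 Plates and barriers

Let $\Pi(\beta)$ consist of independent Poisson processes of red and blue points on $\mathbb T^d$, with intensities $\frac n2e^{\beta}$ and $\frac n2e^{-\beta}$. The colors serve as labels. Put $\beta_0=L\gamma$.

Our first tool turns a polynomially small probability into an overwhelming one, at the price of a little bias. Given fixed Borel sets $K,Z$ and a number $\mu>0$, define for red sets $V\subset K$
$$F(V)=|V|-|\Gamma(V)\setminus Z|-\mu\operatorname{vol}(V^{\gamma/2}).$$
Comparing $V$ with its subsets shows that every maximizer of $F$ is stable outside $Z^\gamma$.

**Lemma 4 (sprinkling).** *Let $Q$ be a fixed Borel set, and let $b\mu\operatorname{vol}Q\ge L^2$. Suppose that in $\Pi(\beta)$, with probability at least $n^{-C}$, some maximizer of $F$ fills 89% of $Q$. Then in $\Pi(\beta+b)$, w.o.p., some red $V\subset K$ is strictly stable outside $Z^\gamma$ and fills 85% of $Q$.*

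A small $b$ requires a large $Q$. So we need to know that a stable set fills a large region just below any of its highest points. In a frame, define the *plate*
$$Q(\rho,H)=\begin{cases}\{|x'|\le\rho/4,\ |x_d+H/2|\le\gamma/4\}&\text{if }\rho\ge L\gamma(H/\gamma)^d,\\ Q_0:=\mathrm{Box}(\gamma/4,\gamma/4)&\text{otherwise.}\end{cases}$$
The ratio $H/\gamma$ will always be a fixed power of $L$, so $\operatorname{vol}Q(\rho,H)\ge\gamma\rho^{d-1}n^{-o(1)}$. Note that $Q_0\subset B(0,\gamma/2)$. Reflection in the horizontal midplane of the plate gives the *opposite frame*, which has the same plate.

Write $\mathrm{Flat}(\lambda,H)$ for the following assertion.

> For each $\rho\in[\gamma,\lambda]$, w.o.p. in $\Pi(\beta_0)$, this holds in every frame. If a red set is stable in $\mathrm{Box}(\rho,H)$, contains the origin, and has no point in that box above height $\gamma$, then it fills 90% of $Q(\rho,H)$.

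By monotone coupling, it then also holds in $\Pi(\beta)$ for all $\beta\le\beta_0$. The next lemma is the main step of the paper.

**Lemma 5 (flatness).** *$\mathrm{Flat}(\sqrt\gamma,H)$ holds with $H=\gamma L^{16\lceil d/\varepsilon\rceil}$.*

Fix this $H$ for the rest of the section.

**Lemma 6 (round barriers).** *Let either $\beta=\beta_0$ and $Q=Q(\sqrt{r\gamma},H)$, or $\beta\in(0,1/10]$ be constant and $Q=Q_0$. Then w.o.p. in $\Pi(\beta)$, in every frame, some red set is strictly stable everywhere, lies within $r+\gamma$ of the point $(0,-r)$, and fills 80% of $Q$.*

**Coupling.** For $\beta_0\le\beta\le1/10$, we can couple $S$ with $\Pi(\beta)$ so that w.o.p., on $\{f\ge3\beta\}$, all red points are positive sample points and all negative sample points are blue.

To do so, extend $S$ to an infinite iid sequence. Let $N_1\le N_2$ be the values of an independent unit-rate Poisson counting process at times $ne^{-\beta}$ and $ne^{\beta}$. Since $n\beta^2\ge n^\varepsilon$, w.o.p. $N_1\le n\le N_2$. The positives among the first $N_1$ points and the negatives among the first $N_2$ are independent Poisson processes. On $\{f\ge3\beta\}$ their intensities are at least $\frac n2e^\beta$ and at most $\frac n2e^{-\beta}$, respectively. Thin the first, enlarge the second, and define $\Pi(\beta)$ independently elsewhere.

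### 4.2 The region (I)

Couple with the constant $\beta=r/(6\Lambda)$, so that $f\ge3\beta$ on $G\cap\{t\ge r/2\}$. Suppose that $z\in\tilde S_-\cap G$ has $t(z)\ge3r$, and take the barrier $V$ of Lemma 6 in any frame at $z$.

The set $V^\gamma$ lies in the coupled region, so $V$ is a strictly stable set of positive sample points. It fills part of $Q_0$, so it conflicts with $z$. This contradicts Lemma 1. Hence w.o.p. no such $z$ exists.

### 4.3 The region (II)

Couple with $\beta=\beta_0$. Suppose that $x\in\tilde S_-\cap G$ has $3H\le t(x)<3r$. By (P1), there is a ball $B(o,5r)\subset G$ with $|x-o|=5r-t(x)$. Let $z$ be the point of $\tilde S_-$ nearest to $o$. By Section 4.2,
$$2r\le|z-o|\le5r-3H.$$

Take a frame at $z$ whose vertical axis points to $o$, and let $\rho=\sqrt{r\gamma}$. The points of $\tilde S_-$ in $\mathrm{Box}(\rho,H)$ have height at most $\rho^2/(2r)<\gamma$. Let $V$ be the barrier of Lemma 6 in the opposite frame. Both $V$ and the box lie within $|z-o|+H+\gamma$ of $o$. On their $2\gamma$-neighborhoods we therefore have $f\ge H/\Lambda\ge3\beta_0$.

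It follows that $V$ is strictly stable in the sample, and it fills 80% of the plate. The part of $\tilde S_-$ in the coupled region is a blue set that is stable in the box. Exchanging colors turns $\Pi(\beta_0)$ into $\Pi(-\beta_0)$, so by Lemma 5 this set fills 90% of the same plate. Thus $V$ and $\tilde S_-$ conflict, contradicting Lemma 1.

### 4.4 From survivors to risk

*Proof of Theorem 2.* We have shown that w.o.p. $G\cap\{t\ge3H\}$ contains no negative survivor. Since $n\gamma^d\ge n^\varepsilon$, w.o.p. each $x\in G$ with $t(x)\ge4H$ is within $\gamma$ of a positive sample point. That point conflicts with no survivor, so it survives by maximality of $\tilde S$. All negative survivors are at distance at least $H$ from $x$, so $h_\gamma(x)=1$. The risk bound follows from (P2) and the tube estimate. ∎

*Proof of Corollary 3.* By (2), the loss of $h$ minus the loss of $h^*$ has variance at most $C\sqrt{\mathcal E(h)}$. By Bernstein's inequality, with probability $1-1/n$ its validation average differs from $\mathcal E(h)$, for every candidate $h$, by at most
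$$C\big(\mathcal E(h)^{1/2}L/n\big)^{1/2}+CL/n\le\tfrac12\mathcal E(h)+C(L/n)^{2/3}.$$
Hence $\mathcal E(\hat h)\le3\min_\gamma\mathcal E(h_\gamma)+C(L/n)^{2/3}$. Apply Theorem 2 with $\gamma\asymp n^{(\varepsilon-1)/D}$ for arbitrarily small $\varepsilon$, and note that $2/D<2/3$. ∎

## 5 Lower bounds

The possible sets $\tilde S_+$ are the maximizers of the supermodular function $|V|-|\Gamma(V)|$. They are therefore closed under union and intersection. In (c) below we fix the cover to be the one that keeps the most positive points.

**Theorem 7.** *For large $n$:*

*(a) every learner $h$ has $\sup_{\mathcal P}\mathbb E\,\mathcal E(h)\ge cn^{-4/(d+5)}$;*

*(b) for one fixed distribution in $\mathcal P$ and every sequence $k=o(n)$, the $k$-NN rule has expected excess risk at least $cn^{-2/(d+2)}$;*

*(c) for every $\gamma>0$, $\ \sup_{\mathcal P}\mathbb E\,\mathcal E(h_\gamma)\ge cn^{-2/d}/L^2$.*

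*Proof of (a).* This is the construction of Mammen and Tsybakov, arranged to satisfy (P2). Start with $f$ equal to the signed distance to the boundary of $\{0<x_d<1/2\}$. Let $u=cn^{-2/(d+5)}$, and divide $\mathbb T^{d-1}$ into cubes of side about $C\sqrt u$. In each cube, choose whether to place a smooth bump of height $u$, and let $\varphi(x')$ be the sum of the bumps.

On $|x_d|\le2u$, replace $f$ by the function of $x_d$ that interpolates linearly between $(-2u,-2u)$, $(\varphi(x'),0)$ and $(2u,2u)$. For large $C$, all these distributions lie in $\mathcal P$.

Switching one bump changes the law of $S$ by $O(nu^{(d+5)/2})$ in Kullback–Leibler divergence. It reverses the Bayes label on a set of volume of order $u^{(d+1)/2}$ on which $|f|\ge cu$ under both choices. There are of order $u^{-(d-1)/2}$ bumps, so Assouad's lemma gives the bound $cu^2$. ∎

For (b) and (c), let $f$ depend only on $x_d$, with
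$$f(u)=\min\{5u,\tfrac12-u\}\ \text{ on }[0,\tfrac12],\qquad f(u+\tfrac12)=-f(u).$$
Call a point *steep* if $|f|'=5$ there, and *shallow* if $|f|'=-1$.

*Proof of (b).* Condition on the distance $\rho$ from $x$ to its $(k+1)$st neighbor. With probability at least $1/2$, $\rho\asymp(k/n)^{1/d}$. The vote is a sum of $k$ iid signs whose mean is the average of $f$ over $B(x,\rho)$.

If $k\le n^{2/(d+2)}$, this mean is $O(k^{-1/2})$ wherever $t(x)\le k^{-1/2}$, and it is bounded away from $\pm1$. The vote there is wrong with probability at least $c$, which costs $c/k$. If $k>n^{2/(d+2)}$, we use the asymmetry of $f$: the mean has the wrong sign at shallow points with $t(x)\le c\rho$. This costs $c(k/n)^{2/d}$. ∎

*Proof of (c).* Suppose $\gamma\le n^{-1/d}$. With probability at least $c$, the ball $B(x,2n^{-1/d})$ holds exactly one sample point, which is within $n^{-1/d}$ of $x$ and has label $-h^*(x)$. That point survives, so the excess risk is at least $c$.

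If $\gamma>1/12$, use instead a slab $G$ of width $10r$, with $f$ the signed distance. Either no positive point survives, or a ball of radius $1/24$ is classified as positive. Again the excess risk is at least $c$.

Now let $n^{-1/d}\le\gamma\le1/12$. Let $p_y(x)$ be the probability that adding $(x,y)$ to a sample of size $n-1$ increases $|\tilde S|$. This happens exactly when the new point survives every minimum cover. Translating $f$ does not change $\mathbb E|\tilde S|$, and differentiating in the translation gives $\int f'(p_1-p_{-1})=0$. Put $q=1-p_{h^*}+p_{-h^*}\ge0$. Since $\int|f|'=0$, the identity becomes
$$5\int_{\rm steep}q=\int_{\rm shallow}q.$$

Let $M$ be the set of locations misclassified under some minimum cover. Call a sample point *misplaced* if it survives some minimum cover and either has $t<\gamma/4$ or disagrees with $h^*$. Under that cover, the ball of radius $\gamma/2$ around it receives its label. So this ball meets $M$ in volume at least $c\gamma^d$.

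With probability $1-1/n$, all grid cubes of side about $\gamma$ hold at most $CLn\gamma^d$ points. Hence the expected fraction of sample points within $\gamma$ of a misplaced point is at most $C\delta$, where $\delta=L\,\mathbb E\operatorname{vol}M+1/n$.

If a correctly labeled point with $t>\gamma$ is deleted by some minimum cover, it conflicts with a misplaced point. Both labels have conditional probability at least $1/4$ everywhere, so
$$\int p_{-h^*}+\int_{t<\gamma/4}p_{h^*}+\int_{t>\gamma}(1-p_{h^*})\le C\delta .$$
The steep part of $\{t<\gamma/4\}$ has volume $\gamma/2$, and the shallow part of $\{t\le\gamma\}$ has volume $2\gamma$. The identity now gives $5\gamma/2\le2\gamma+C\delta$. Thus $\mathbb E\operatorname{vol}M\ge c\gamma/L$.

Up to a null set, $M$ is the union of the error sets of the two extreme covers. By the symmetry of $f$, these sets have equal expected volume. Inequality (2) and Jensen's inequality finish the proof. ∎

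## Appendix

**Rounding.** Frames, and the matrices used below, have $n^{-3}$-nets of polynomial size. Since $\gamma\ge1/n$, rounding to a net moves the relevant sets by $o(\gamma)$ and changes filled fractions by $o(1)$. We use this in two ways:

* A random frame can be replaced by a deterministic one, losing a factor $n^{-C}$ in probability.
* A statement proved w.o.p. in one frame holds in any given frame, by local isometry invariance of $\Pi(\beta)$. With slightly weaker constants it then holds in all frames at once, by a union bound.

### A.1 Proof of Lemma 4

Put $F_Q(V)=F(V)+\mu\operatorname{vol}(V^{\gamma/2}\cap Q)$ and $\Phi=\max F_Q-\max F$. Say that a configuration $\omega'$ is *larger* than $\omega$ if it is obtained by adding red points and removing blue ones.

We claim that $\Phi$ is increasing. Let $V_1$ maximize $F_Q^\omega$ and let $V_2$ maximize $F^{\omega'}$. It suffices to show
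$$F_Q^{\omega'}(V_1\cup V_2)+F^\omega(V_1\cap V_2)\ge F_Q^\omega(V_1)+F^{\omega'}(V_2).$$
The cardinality terms agree, so we compare the subtracted terms point by point.

* A blue point of $\omega'$, or a location outside $Q$, is charged no more often by $V_1\cup V_2$ and $V_1\cap V_2$ than by $V_1$ and $V_2$.
* A blue point present only in $\omega$ is charged on the left only if it is near $V_1\cap V_2$. It is then charged on the right by $V_1$.
* A location in $Q$ that is charged on the left is likewise charged on the right by $V_2$.

This proves the claim.

Adding a red point or removing a blue one raises each maximum by an amount in $[0,1]$. So if $\Delta$ is the number of red points minus the number of blue points, then $\Delta-\Phi$ is also increasing.

The Harris inequality says that square-integrable increasing functions of a Poisson configuration are nonnegatively correlated (Last and Penrose, 2017, Theorem 20.4). Thus
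$$\mathbb E_\beta e^{b\Phi}\;\mathbb E_\beta e^{b(\Delta-\Phi)}\le\mathbb E_\beta e^{b\Delta}.$$
The density of $\Pi(\beta+b)$ with respect to $\Pi(\beta)$ is $e^{b\Delta}/\mathbb E_\beta e^{b\Delta}$. Therefore
$$\mathbb E_\beta e^{b\Phi}\;\mathbb E_{\beta+b}\,e^{-b\Phi}\le1. \tag{4}$$

Let $m=\mu\operatorname{vol}Q$. By hypothesis, $\mathbb P_\beta(\Phi\ge0.89m)\ge n^{-C}$. By (4), $\mathbb P_{\beta+b}(\Phi\le0.85m)\le n^Ce^{-0.04L^2}$.

Finally, let $V$ be an inclusion-minimal maximizer of $F_Q$. It is strictly stable outside $Z^\gamma$, and $\Phi\le\mu\operatorname{vol}(V^{\gamma/2}\cap Q)$. ∎

### A.2 Proof of Lemma 5

$\mathrm{Flat}(\gamma,\gamma)$ is trivial, because the plate is $Q_0$. We prove that
$$\mathrm{Flat}(\lambda,H)\ \Longrightarrow\ \mathrm{Flat}(\lambda_1,H_1),\qquad\lambda_1=\min\{n^{\varepsilon/d}\lambda,\sqrt\gamma\},\quad H_1=L^{16}H.$$
Applying this $\lceil d/\varepsilon\rceil$ times gives the lemma.

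Step 1 builds barriers under quadrics of positive mean curvature. Step 2 uses them to show that a quadric of negative mean curvature cannot touch a stable set from above. Step 3 deduces a mean value inequality for the top of a stable set, and Step 4 converts it into volume. We need two preliminary facts.

**Counting.** Put $\zeta=n^{-\varepsilon/(3d)}$ and $\sigma=\zeta\gamma$. Note that $\beta_0=o(\zeta)$ and $n\sigma^d\zeta^2\ge n^{\varepsilon/3}$. Apply Chernoff's bound to a grid of cubes of diameter slightly below $\sigma$. For $\beta\le\beta_0$, w.o.p. in $\Pi(\beta)$, all Borel sets $E$ then satisfy
$$\#\mathrm{red}(E)\le(1+\zeta)\tfrac n2\operatorname{vol}E^\sigma,\qquad\#\mathrm{blue}(E^\sigma)\ge(1-\zeta)\tfrac n2\operatorname{vol}E. \tag{5}$$

**Tilting.** The *tangent frame* at a point of a graph is obtained by the smallest rotation that takes the vertical to the upward normal. Suppose the graph has slope at most $\delta=o(1)$ and Hessian $O(\kappa)$. In the tangent frame it is again a graph, with zero gradient at the origin. Its Hessian at corresponding points changes by $O(\delta\kappa)$.

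Put $\tau=L^{-2}$. Call $\kappa$ *admissible* if it is a power of two and
$$L^4\le\kappa\le\frac1{L^{20}H},\qquad\sqrt{\gamma/\kappa}\le\lambda_1.$$
In Steps 1 and 2, set
$$s=\sqrt{L^3H/\kappa},\qquad U=\mathrm{Box}(s,L^4H),\qquad\rho=\min\{\lambda,\tfrac12\sqrt{\gamma/\kappa}\},\qquad Q=Q(\rho,H).$$
Then $s\ge L^{11}H$ and $\gamma\le\rho\le s/L$.

**Step 1: curved barriers.** *W.o.p. in $\Pi(-\beta_0)$, the following holds for every frame, every admissible $\kappa$, and every symmetric $B$ with $\|B\|\le2\kappa$ and $\operatorname{tr}B\ge\tau\kappa/2$. Some red $V$ is strictly stable in $U$, fills 80% of $Q$, and satisfies*
$$V\cap U\subset\Big\{x_d\le\tfrac12x'^{\top}Bx'+\tfrac{\tau\kappa}{8d}|x'|^2+\gamma\Big\}. \tag{6}$$

Fix $\kappa$ and $B$, and put
$$\ell=\frac1{\kappa L^3},\qquad P=\tfrac12x'^{\top}Bx',\qquad\tilde P=P+\tfrac{\tau\kappa}{8d}(\ell^2-|x'|^2).$$
Over $|x'|\le2\ell$, both graphs have slope $O(L^{-3})$. Also $s=o(\ell)$. Define $F$ using
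$$K=\{P<x_d<\tilde P\},\qquad Z=\{x_d\le P\}^\gamma,\qquad\mu=nb,\qquad b=\gamma\kappa/L^3\ge\beta_0,$$
and work in $\Pi(-\beta_0-b)$. We have $\operatorname{vol}K\asymp\tau\kappa\ell^{d+1}$ and $\operatorname{vol}K^\gamma\le2\operatorname{vol}K$. Put
$$g=n\gamma\tau\kappa\operatorname{vol}K\asymp n\gamma\ell^{d-1}L^{-10}.$$

For $p\in\{P,\tilde P\}$ and $0<u\le\gamma$, let $\Psi_{p,u}(x)=x+u\nu_p(x')$, where $\nu_p$ is the upward unit normal of the graph of $p$. As $\gamma\kappa\le L^{-20}$, this is a diffeomorphism. Over $|x'|\le2\ell$ its Jacobian is $1-u\Delta p+O(\gamma\kappa L^{-6})$. If $x$ is on or above the graph, then $B(\Psi_{p,u}(x),u)$ misses the region below the graph, being an upward translate of a small tangent ball.

*The maximum of $F$ is at least $cg$.* Write $y\in K^\gamma\setminus Z$ as $\Psi_{\tilde P,\gamma}(x)$. Then $x$ is below $\tilde P$ because $y\in K^\gamma$, and $x$ is not below $P$ because $y\notin Z$. So $x\in\overline K$. Since $\Delta\tilde P\ge\tau\kappa/4$,
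$$\operatorname{vol}(K^\gamma\setminus Z)\le(1-\gamma\tau\kappa/5)\operatorname{vol}K.$$
Taking all red points of $K$ gives
$$\max F\ge\#\mathrm{red}(K)-\#\mathrm{blue}(K^\gamma\setminus Z)-2\mu\operatorname{vol}K.$$
As $b=o(\gamma\tau\kappa)$, the right side has mean at least $cg$. Its variance is $O(n\operatorname{vol}K)$, and
$$\frac{g^2}{n\operatorname{vol}K}\ge n\gamma^d(\gamma\kappa)^{2-d}L^{-C}\to\infty.$$
So $\max F\ge cg$ with probability $1-o(1)$.

*Sets close to $P$ gain little.* Suppose that $V\subset K$ lies below $P+L^5H$. The set $N=V^\sigma$ has volume $O(L^5H\ell^{d-1})$ and lies above $P-2\sigma$. Its image under $\Psi_{P,\gamma-2\sigma}$ has volume at least $(1-C\gamma\kappa)\operatorname{vol}N$, and is at distance at least $\gamma-4\sigma$ from $\{x_d\le P\}$.

Discard the part of the image at distance less than $\gamma+\sigma$ from $\{x_d\le P\}$. This part has volume $O(\sigma\ell^{d-1})$, and the remainder $E$ satisfies $E^\sigma\subset V^\gamma\setminus Z$. By (5),
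$$F(V)\le Cn(\zeta+\gamma\kappa)L^5H\ell^{d-1}\le Cn\gamma\ell^{d-1}L^{-15}=o(g).$$

*A highest point.* Let $V_0$ maximize $F$, and let $z\in V_0$ maximize $z_d-P(z')$. By the last two paragraphs, with probability $1-o(1)$ the point $z$ exists and $z_d-P(z')>L^5H$.

Translate the graph of $P$ vertically so that it passes through $z$, and use its tangent frame at $z$. The box $3U$ is within $O(L^4H)$ of this graph, so it misses $Z^\gamma$. Hence $V_0$ is stable in $3U$. In that box it lies below $\frac12x'^{\top}Bx'+C\kappa L^{-3}|x'|^2$, which is less than $\gamma$ for $|x'|\le\rho$. By $\mathrm{Flat}(\lambda,H)$, $V_0$ fills 90% of $Q$.

*Sprinkling.* Round the tangent frame to a deterministic one. In that frame, let $K_*$ be $K$ without the part of $2U$ above
$$\tfrac12x'^{\top}Bx'+\tfrac{\tau\kappa}{10d}|x'|^2+\tfrac\gamma2.$$
With probability at least $n^{-C}$, $V_0$ lies in $K_*$ and fills 89% of $Q$. It then also maximizes $F$ over red subsets of $K_*$.

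Put $\bar\rho=\sqrt{\gamma/\kappa}\in[\gamma,\sqrt\gamma]$. Admissibility gives $\rho\ge\frac12n^{-\varepsilon/d}\bar\rho$, and (3) gives $n\gamma^5\bar\rho^{\,d-5}\ge n\gamma^D\ge n^\varepsilon$. Therefore
$$b\mu\operatorname{vol}Q\ge n\gamma^3\kappa^2\rho^{d-1}n^{-o(1)}\ge n\gamma^5\bar\rho^{\,d-5}\,n^{-\varepsilon(d-1)/d-o(1)}\ge n^{\varepsilon/d-o(1)}.$$
This is where (1) enters. Lemma 4 gives, w.o.p. in $\Pi(-\beta_0)$, a red $V\subset K_*$ that is strictly stable in $2U$ and fills 85% of $Q$. Rounding extends the conclusion to all frames and matrices.

**Step 2: no caps.** *W.o.p. in $\Pi(\beta_0)$, the following holds for every frame, every admissible $\kappa$, and every symmetric $A$ with $\|A\|\le\kappa$ and $\operatorname{tr}A\le-\tau\kappa$. No red $W$ that contains the origin and is stable in $U$ satisfies*
$$W\cap U\subset\{x_d\le\tfrac12x'^{\top}Ax'\}.$$

Such a $W$ would fill 90% of $Q$, by $\mathrm{Flat}(\lambda,H)$. Apply Step 1 in the opposite frame, with the colors exchanged and $B=-A-\frac{\tau\kappa}{2d}I$. We get a blue $V$ that fills 80% of $Q$ and is strictly stable in $\frac12U$. By (6), its points $y$ within $\gamma$ of $\frac12U$ satisfy
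$$y_d\ge\tfrac12y'^{\top}Ay'+\tfrac{\tau\kappa}{8d}|y'|^2-H-\gamma.$$

Suppose that $x\in W$ conflicts with $y\in V$, and that one of them lies in $\frac12U$. The quadric has slope at most $\kappa s\le1$ in $U$, so $\frac{\tau\kappa}{8d}|y'|^2\le H+3\gamma$. Since $\tau\kappa s^2=LH$, both points are at horizontal distance $O(s/\sqrt L)$ from the origin. Their heights are $O(L^3H)$. So both lie in $\frac12U$.

By Lemma 1(b), no such conflict exists. But $W^{\gamma/2}$ and $V^{\gamma/2}$ intersect inside $Q$, which produces one. This proves the step.

From now on we work on the events of Step 2 and (5). Let $\rho\le\lambda_1$, and let $W$ satisfy the hypotheses of $\mathrm{Flat}(\lambda_1,H_1)$ in $\mathrm{Box}(\rho,H_1)$. Write $W_0$ for its part in that box. If the plate is $Q_0$ there is nothing to prove, so assume
$$\rho\ge L\gamma(H_1/\gamma)^d\ge LH_1. \tag{7}$$

**Step 3: most columns reach high.** Put $w=L^6H$. Let $E$ be the set of $x'$ such that no point of $W_0$ within horizontal distance $L^{15}H$ of $x'$ has height at least $-100Lw$. *We claim that $E$ occupies at most 5% of the disc $|x'|\le\rho/4$.*

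Suppose not. Then $E$ occupies at least 3% of some sphere $|x'|=R$ with $\rho/400\le R\le\rho/4$. Let $\chi$ be the harmonic extension of $\mathbf 1_E$ from this sphere to the disc it bounds. (For $d=2$, the sphere has two points and $\chi$ is affine.) Write $y=R-|x'|$, and on $\{y\ge L^{14}H\}$ define
$$\psi(x')=-100Lw\,\chi(x')+w\big(2L+\log(1-|x'|^2/R^2)\big).$$
Then $\psi(0)<0$ and $\psi\ge Lw(1-100\chi)$. Interior estimates for harmonic functions and direct differentiation give
$$\|D^j\psi\|\le CLw/y^j\quad(j=1,2,3),\qquad\Delta\psi\le-cw/y^2. \tag{8}$$

Let $z$ maximize $z_d-\psi(z')$ among the points of $W_0$ over this domain. The maximum is positive, because $W_0$ contains the origin. So $z_d>-100Lw$, and $z'$ is at distance more than $L^{15}H$ from $E$.

Now let $y=R-|z'|$. The Poisson kernel gives $\chi(z')\le Cy/(L^{15}H)$. If $y\le2L^{14}H$, this forces $z_d>\psi(z')\ge Lw-Cw>\gamma$, contrary to hypothesis. Hence $y>2L^{14}H$.

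Choose a power of two $\kappa\in[C'Lw/y^2,\,2C'Lw/y^2]$, with $C'$ a large constant. Since $2L^{14}H<y\le\lambda_1\le\sqrt\gamma$, this $\kappa$ is admissible. The corresponding $s$ is at most $y/L^2$.

By (8), on the disc of radius $2s$ about $z'$, the function $\psi$ has slope $O(L^{-7})$. Its Hessian there has norm at most $\kappa/2$ and varies by $O(\kappa/L^2)$. Moreover $\Delta\psi(z')\le-c\kappa/L$.

Translate the graph of $\psi$ vertically so that it passes through $z$, and use its tangent frame at $z$. The box $U$ lies over the disc of radius $2s$ and inside the original box. By the choice of $z$, $W\cap U$ lies below $\frac12x'^{\top}Ax'$, where
$$A=D^2\psi(z')+C\kappa L^{-2}I.$$
This matrix has $\|A\|\le\kappa$ and $\operatorname{tr}A\le-\tau\kappa$, contradicting Step 2.

**Step 4: filling the plate.** Let $e$ be the upward unit vector, and put
$$\gamma'=\gamma-2\sigma,\qquad N=W_0^\sigma,\qquad U'=\mathrm{Box}(\rho-\gamma-\sigma,\ H_1-\gamma-\sigma).$$
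Blue points within $\sigma$ of $N^{\gamma'}\cap U'$ conflict with $W_0$ and not with $W\setminus W_0$. Stability and (5) therefore give
$$\operatorname{vol}(N^{\gamma'}\cap U')\le(1+3\zeta)\operatorname{vol}N.$$

The translate $N+\gamma'e$ is contained in $N^{\gamma'}$ and stays below height $3\gamma$. It leaves $U'$ only in a lateral layer of width $O(\gamma)$ and a bottom layer of thickness $4\sigma$. So the set $J=(N^{\gamma'}\cap U')\setminus(N+\gamma'e)$ satisfies
$$\operatorname{vol}J\le C(\zeta+\gamma/\rho)H_1\rho^{d-1}.$$

Call $z\in W_0$ *defective* if $B(z,\gamma)\subset U'$ and some point $v$ with $|v-(z-\gamma e)|\le\gamma/2$ is at distance at least $\gamma/10$ from $W_0$. In that case,
$$B(v+\gamma'e,\ \gamma/20)\subset J\cap B(z,\gamma').$$
A maximal $2\gamma$-separated set of defective points thus has at most $C\gamma^{-d}\operatorname{vol}J$ members. By (7), the $x'$ within horizontal distance $H_1$ of a defective point have total area at most
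$$C(H_1/\gamma)^d(\zeta+\gamma/\rho)\rho^{d-1}=o(\rho^{d-1}).$$

Let $x\in Q(\rho,H_1)$, with $x'$ outside this exceptional set and outside $E$. Some $z_0\in W_0$ is within horizontal distance $H_1/L$ of $x$ and has height $o(H_1)$ in absolute value. Divide the segment from $z_0$ to $x$ at equally spaced points $v_0=z_0,\dots,v_m=x$, with $v_{i+1}-v_i=-\gamma e+o(\gamma)$.

Suppose that $z_i\in W_0$ is within $\gamma/10$ of $v_i$. Then $z_i$ is not defective, $B(z_i,\gamma)\subset U'$, and $|v_{i+1}-(z_i-\gamma e)|\le\gamma/2$. So some $z_{i+1}\in W_0$ is within $\gamma/10$ of $v_{i+1}$. By induction, $x\in W^{\gamma/2}$.

Hence $W$ fills a fraction $0.95-o(1)$ of the plate, which proves $\mathrm{Flat}(\lambda_1,H_1)$. ∎

### A.3 Proof of Lemma 6

Work in $\Pi(\beta/2)$, with $K=B(o,r)$ for a fixed point $o$, $Z=\emptyset$ and $\mu=n\beta/4$. Taking all red points of $K$ gives
$$\max F\ge\#\mathrm{red}(K)-\#\mathrm{blue}(K^\gamma)-\mu\operatorname{vol}K^\gamma.$$
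The right side has mean at least $\frac14n\beta\operatorname{vol}K-Cn\gamma\ge cn\beta$, and variance $O(n)$. So with probability $1-o(1)$, a maximizer $V_0$ is nonempty.

Let $z$ be its point farthest from $o$, and take a frame at $z$ pointing away from $o$. Then $V_0$ is stable everywhere and lies within $r$ of $(0,-r)$. It fills 90% of $Q$, by Lemma 5 in the first case and trivially in the second.

Round the frame to a deterministic one, and replace $K$ by its intersection with the ball of radius $r+\gamma/2$ about $(0,-r)$. With probability at least $n^{-C}$, some maximizer for the new $K$ fills 89% of $Q$.

Take $b=\beta/2$. In the first case $b\mu\operatorname{vol}Q\ge n\gamma^{(d+5)/2}n^{-o(1)}$, and in the second $b\mu\operatorname{vol}Q\ge cn\gamma^d$. By (3), both exceed $L^2$. Lemma 4 and rounding complete the proof. ∎

## References

* N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg, Q. Zhang. A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. ITCS, 2025.
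* J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
* L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Inf. Inference*, 2023.
* L. Caffarelli, P. Souganidis, L. Wang. Homogenization of fully nonlinear, uniformly elliptic and parabolic partial differential equations in stationary ergodic media. *Comm. Pure Appl. Math.*, 2005.
* K. Chaudhuri, S. Dasgupta. Rates of convergence for nearest neighbor classification. NIPS, 2014.
* B. Dembin, D. Elboim, R. Peled. Minimal surfaces in strongly correlated random environments. arXiv:2504.10379, 2025.
* L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient classification for metric data. *IEEE Trans. Inf. Theory*, 2014.
* L. Györfi, R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*, 2021.
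* S. Hanneke, A. Kontorovich, S. Sabato, R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.*, 2021.
* A. Kontorovich, R. Weiss. A Bayes consistent 1-NN classifier. AISTATS, 2015; arXiv:1407.0208.
* G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
* E. Mammen, A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 1999.
* R. Morris, R. Murray. Uniform convergence of adversarially robust classifiers. arXiv:2406.14682, 2024.
* R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
* O. Savin. Small perturbation solutions for elliptic equations. *Comm. PDE*, 2007.
* A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 2004.
* Y.-Y. Yang, C. Rashtchian, Y. Wang, K. Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. AISTATS, 2020.
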